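# Posterior Inference for Discrete Choice Demand with Sparse Shocks and Endogenous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Shimizu (2025) estimate random-coefficients logit demand without instruments by placing a horseshoe prior on market–product shocks. That prior makes the shocks independent of prices, so it is wrong whenever prices are endogenous. We determine when the posterior is nevertheless valid. We study $T\to\infty$ independent markets with a fixed number $J$ of products and $N$ consumers each, where $T\le N^\gamma$ for some $\gamma<1$. We assume exact sparsity, identification and regularity conditions, but no model of pricing. If the expected number of active shocks per market is positive and below $(J-1)/2$, the posterior is asymptotically normal and correctly centered at rate $\sqrt{NT}$. Its credible intervals for preferences and smooth average counterfactuals are conservative. The threshold is sharp: at or above it, there are identified populations in which the posterior concentrates on a price coefficient of the wrong sign. Fixing the global shrinkage scale at $1/(\sqrt N\log N)$ removes the threshold, gives asymptotically exact coverage, and attains the information bound of an analyst who knows which shocks are zero.

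**Keywords:** Demand Estimation, Price Endogeneity, Horseshoe Prior, Bernstein–von Mises Theorem

**JEL Codes:** C11, C13, C35, L00

## 1 Introduction

A firm choosing a price, or an agency reviewing a merger, needs a demand elasticity and a reliable measure of its uncertainty. The obstacle is that sellers set prices knowing demand shocks that the analyst does not see. Berry, Levinsohn and Pakes (1995, BLP) overcome it with excluded instruments, which are often hard to find.

Lu and Shimizu (2025) propose a different route. They suppose that many products in a market share a common shock, place a horseshoe prior on the deviations from it, and sample preferences and shocks jointly. They prove that sparsity can identify the model, and they use the posterior for inference on elasticities.

Identification does not justify that inference. Under their prior, shocks are independent of prices. Once the shocks are integrated out, the procedure is a random-effects estimator that assumes exogeneity. The number of shocks grows with the number of markets, so the influence of the prior does not fade. We ask whether such a posterior removes endogeneity bias and whether its intervals cover.

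We answer both questions for many large markets. There are $T$ markets, each with $J$ products and $N$ consumers, where $J$ is fixed and $T\le N^\gamma$ with $\gamma<1$. Covariates, shocks and the parameter space are bounded. The nonzero deviations are separated or have a bounded density, and a rank condition holds. Prices may depend on the shocks in any way that leaves the true preferences the sparsest explanation of the shares. Let $\bar K$ be the expected number of active shocks per market. We obtain three results.

First, if $0<\bar K<(J-1)/2$, the horseshoe posterior works. It is asymptotically normal at rate $\sqrt{NT}$ and has no asymptotic bias. Its variance exceeds the sampling variance of its center, so credible intervals are conservative. The coverage guarantee extends to smooth averages over markets, such as mean elasticities.

Second, the threshold cannot be improved. For every $\bar K$ with $(J-1)/2\le\bar K<J-1$, there is an identified population in which the posterior becomes certain that demand slopes upward. For a prior with tail index $\alpha\ge1$, the threshold is $(J-1)/(1+\alpha)$.

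Third, both the threshold and the conservatism come from learning the global scale. With that scale fixed at $1/(\sqrt N\log N)$, no further bound on $\bar K$ is needed. Intervals have exact limiting coverage, and preferences are estimated as precisely as if the inactive products were known. When characteristics and market shocks vary continuously, it is enough that two products share a shock in a positive fraction of markets.

Section 2 sets out the model and the prior. Section 3 gives the results, and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

The closest work is Lu and Shimizu (2025). They prove identification under a spark condition, globally for logit and locally with random coefficients, and assess their posterior by simulation. We know of no earlier distribution theory for it. Identification with instruments is studied by Berry and Haile (2014) and Borusyak, Chen, Hull and Lei (2025), and the corresponding asymptotics by Berry, Linton and Pakes (2004) and Freyberger (2015). Our identifying condition resembles the plurality rule for invalid instruments (Guo, Kang, Cai and Small, 2018). Berzuini, Guo, Burgess and Bernardinelli (2020) apply the horseshoe in that setting.

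The horseshoe is due to Carvalho, Polson and Scott (2010). Van der Pas, Szabó and van der Vaart (2017) study its coverage for sparse normal means. Oracle normal approximations for sparse regression, under signal-strength conditions, appear in Castillo, Schmidt-Hieber and van der Vaart (2015), Song and Liang (2023) and Li and Lu (2026). The idea of a small deterministic global scale comes from this literature. Here a fixed fraction of the shocks is active, and the active shocks may be endogenous and arbitrarily close to zero.

The counting behind our threshold is familiar from Student-$t$ regression. Gagnon and Hayashi (2023) show that each remote outlier leaves a power of the scale in the posterior, which suggests a breakdown fraction of $1/(1+\alpha)$; see also Fernández and Steel (1999). Their outliers diverge in a fixed sample, and their large-sample theory has no outliers. We need both limits at once.

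Finally, misspecified posteriors can have coverage above or below the nominal level (Kleijn and van der Vaart, 2012; Koers, Szabó and van der Vaart, 2023), and priors on incidental parameters generally leave a bias (Arellano and Bonhomme, 2009). Our Lemma 1 determines the direction of the coverage error, using the inequalities of Anderson (1955) and Brascamp and Lieb (1976).

## 2 Model and Estimation

### 2.1 Demand Model

Each market has $J\ge2$ inside products and an outside option. The rows of $X_t$ are product characteristics, and its first column is price. Given shocks $\xi\in\mathbb R^J$, the share of product $j$ is
$$
\sigma_j(X,\xi,\theta)=E\left[\frac{\exp(X_j'\beta+\xi_j)}{1+\sum_k\exp(X_k'\beta+\xi_k)}\right],\qquad \beta\sim N(\bar\beta,\Sigma).
$$
The matrix $\Sigma$ is diagonal, with entry $e^{2r_k}$ for each characteristic that has a random coefficient and zero otherwise. The parameter $\theta=(\bar\beta,r)$ lies in a compact rectangle $\Theta\subset\mathbb R^d$, and the true value $\theta_0$ is interior. True shocks are $\xi_t=\bar\xi_t\mathbf 1+\eta_t$, and true shares are $s_t=\sigma(X_t,\xi_t,\theta_0)$.

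**Assumption 1 (Sampling).** The triples $(X_t,\bar\xi_t,\eta_t)$ are i.i.d. from a fixed distribution with bounded support. Given them, quantities are independent across markets and multinomial with $N$ trials and shares $s_t$. As $N\to\infty$, $T\to\infty$ and $T\le N^\gamma$ for some $\gamma<\infty$.

Nothing here makes $X_t$ exogenous.

The share function is smooth, and $\xi\mapsto\sigma(X,\xi,\theta)$ is a diffeomorphism onto the open simplex (Berry, 1994). Let $\xi_t(\theta)$ be the shock vector that reproduces $s_t$ at $\theta$, and put $G_t=\partial\xi_t(\theta_0)/\partial\theta'$. Let $V_t$ be the inverse of the Fisher information about $\xi_t$ in one consumer's choice.

### 2.2 Sparse Demand Shocks

A *block* of $x\in\mathbb R^J$ is a maximal set of coordinates with a common value. Define
$$
K(x)=\min_a\|x-a\mathbf 1\|_0,\qquad K_t=K(\xi_t),\qquad \bar K=EK_t .
$$
Thus $K_t$ counts the products outside the largest block of $\xi_t$.

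**Assumption 2 (Shocks).** One of the following holds.

(a) Unequal coordinates of $\xi_t$ differ by at least a fixed positive constant, and the largest block is unique unless all blocks are singletons.

(b) Given the set $\{j:\eta_{jt}\ne0\}$, the nonzero deviations have a bounded joint density.

Both cases concern only the marginal distribution of the shocks. Case (b) imposes no minimum signal size.

Let $B_t$ be the largest block of $\xi_t$, or any singleton if there are no ties. Fix $i\in B_t$, and let $D_t$ be the matrix with $D_tx=(x_j-x_i)_{j\in B_t\setminus\{i\}}$. Define
$$
\mathcal I=E\big[G_t'D_t'(D_tV_tD_t')^{-1}D_tG_t\big],
$$
where markets without ties contribute zero. Consider an oracle who knows $B_t$ and treats its common shock and all remaining shocks as free parameters. Then $\mathcal I$ is the oracle's average information about $\theta$ per consumer, so $\mathcal I^{-1}/(NT)$ is the limiting Cramér–Rao bound.

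**Assumption 3 (Identification).** $EK(\xi_t(\theta))>\bar K$ for every $\theta\neq\theta_0$ in $\Theta$, and $\mathcal I$ is positive definite.

The following sufficient condition does not involve demand inversion. Let $\tilde X_t$ be $X_t$ augmented with the squares of the characteristics that have random coefficients.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose that $\bar\xi_t$ has no atoms given $(X_t,\eta_t)$ and that $EK(\eta_t+\tilde X_tb)>\bar K$ for all $b\ne0$. Then Assumption 3 holds. In particular, it holds if $\bar K<J-1$ and $(X_t,\bar\xi_t)$ has a density given $\eta_t$.*

### 2.3 Prior and Posterior

The prior density of $\theta$ is continuous and positive on $\Theta$. Given a global scale $\tau$, deviations are drawn independently from $N(0,\tau^2\lambda_{jt}^2)$. The local scales $\lambda_{jt}$ are i.i.d. half-$t$ with $\alpha\ge1$ degrees of freedom, and $\alpha=1$ is the horseshoe. As in the implementation of Lu and Shimizu (2025, Section S.1), the deviations are demeaned within each market and added to an independent market effect with a fixed normal density $g$.

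Write $h_\tau(x)=h(x/\tau)/\tau$ for the density of one deviation. The prior density of a market's shock vector is then
$$
g(\mathbf 1'\xi/J)\,p_\tau(\xi),\qquad p_\tau(\xi)=\int\prod_{j=1}^Jh_\tau(\xi_j-a)\,da .
$$
We compare two treatments of $\tau$:

- **Learned scale:** $\tau$ has a half-Cauchy prior, as in Lu and Shimizu.
- **Preset scale:** $\tau=1/(\sqrt N\log N)$.

The posterior $\Pi$ combines this prior with the exact multinomial likelihood. Let $\hat\theta$ be the coordinatewise posterior median.

A *regular counterfactual* is an average
$$
\chi=\frac1T\sum_tf(X_t,\xi_t,\theta),
$$
with $f$ twice continuously differentiable, that satisfies one of two nondegeneracy conditions. Either $f$ depends only on $\theta$ and $\nabla f(\theta_0)\ne0$, or $\mathbf 1'\nabla_\xi f(X_t,\xi_t,\theta_0)\neq0$ with positive probability. Mean elasticities and mean shares after a price change are averages of this form. Credible intervals are equal-tailed and use the joint posterior of preferences and shocks.

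## 3 Posterior Inference and Price Endogeneity

### 3.1 How the Posterior Treats Active and Inactive Products

We first describe the argument informally. Shares reveal shocks with error of order $N^{-1/2}$, so write $\tau=c/\sqrt N$. On this scale, an active shock lies far in the tail of the prior. It contributes a factor proportional to $c^\alpha$ and has almost no influence on $\theta$. Its correlation with price therefore ceases to matter.

What remains are the contrasts among inactive products, which contain only sampling noise. Let $\phi(\cdot\,;V)$ denote the $N(0,V)$ density. The posterior evaluates these contrasts with
$$
m_t(z,c)=E_\lambda\,\phi\big(D_tz;\,D_t(V_t+c^2\Lambda)D_t'\big),\qquad \Lambda=\operatorname{diag}(\lambda_1^2,\dots,\lambda_J^2),
$$
where $m_t\equiv1$ in markets without ties. For $c>0$ this is the wrong density, and it is not log-concave. The next lemma shows that it still selects the right location and that it understates precision.

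**Lemma 1 (Gaussian mixtures).** *Let $Z\sim N(0,V)$ with $V\succ0$. Let $m(z)=\int\phi(z;V+\Gamma)\,\mu(d\Gamma)$, where $\mu$ is a probability measure on positive semidefinite matrices. Then:*

*(i) For $k=1,2,3$, the $k$th derivatives of $\log m$ are bounded by $C(1+|z|)^k$, where $C$ depends only on the dimension and a bound on $\|V^{-1}\|$.*

*(ii) $E\log m(Z+u)<E\log m(Z)$ for every $u\ne0$.*

*(iii) $0\prec\operatorname{Var}(\nabla\log m(Z))\preceq-E\nabla^2\log m(Z)$. The second inequality is strict if $\Gamma\succ0$ $\mu$-almost surely.*

Let $Z_t\sim N(0,V_t)$ given the market, and put $\psi_t(c)=\nabla_z\log m_t(Z_t,c)$. Define
$$
H(c)=-E[G_t'\nabla_z^2\log m_t(Z_t,c)G_t],\qquad \Omega(c)=E[G_t'\psi_t(c)\psi_t(c)'G_t],
$$
$$
M(c)=\alpha\bar K\log c+E\log m_t(Z_t,c).
$$
Note that $H(0)=\Omega(0)=\mathcal I$. For large $c$, each of the $J-1-K_t$ inactive contrasts contributes a factor $1/c$. These outweigh the active shocks when $J-1-\bar K>\alpha\bar K$, which is our threshold.

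### 3.2 Learned Global Scale

**Theorem 1 (Validity below the threshold).** *Use the learned scale. Suppose Assumptions 1–3 hold and*
$$
0<\bar K<\frac{J-1}{1+\alpha}.
$$
*(a) For every $\varepsilon>0$, the posterior of $\theta$ contracts to $\theta_0$ at rate $(NT)^{-1/2}+N^{-1+\varepsilon}$.*

*Suppose also that $\gamma<1$, and let $\hat c$ be the posterior median of $\sqrt N\tau$.*

*(b) The total variation distance between the posterior of $\sqrt{NT}(\theta-\hat\theta)$ and $N(0,H(\hat c)^{-1})$ tends to zero in probability.*

*(c) The pair $(\hat c,\sqrt{NT}(\hat\theta-\theta_0))$ converges in distribution to $(c^*,Y)$. Here $c^*$ takes values in the set of maximizers of $M$, a compact subset of $(0,\infty)$, and*
$$
Y\mid c^*\sim N\big(0,\;H(c^*)^{-1}\Omega(c^*)H(c^*)^{-1}\big).
$$
*(d) For every $c>0$,*
$$
\mathcal I^{-1}\prec H(c)^{-1}\Omega(c)H(c)^{-1}\prec H(c)^{-1}.
$$
*(e) Credible intervals for regular counterfactuals have limiting coverage at least equal to their nominal level.*

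**Remark 1.** Part (d) orders the oracle variance, the sampling variance and the posterior variance. The estimator is less precise than the oracle, and it is more precise than its posterior reports. The limit $c^*$ is nonrandom when $M$ has one maximizer, but the theorem does not require this.

The next result shows that the upper bound on $\bar K$ is exact. Write $\beta_p$ for the mean price coefficient.

**Theorem 2 (Failure at and above the threshold).** *Use the learned scale, and let $T/(\log N)^2\to\infty$ with $T\le N^\gamma$. Fix any distribution on $\{0,\dots,J-1\}$ with mean in $[(J-1)/(1+\alpha),\,J-1)$. Let $\theta_1$ be any interior point of $\Theta$ that differs from $\theta_0$ only in that $\beta_{p,1}>\beta_{p,0}$, and let $\varepsilon>0$. There is a population satisfying Assumptions 1–3, with true parameter $\theta_0$ and the given distribution of $K_t$, in which*
$$
\Pi\big(|\beta_p-\beta_{p,1}|<\varepsilon\big)\to1\quad\text{in probability}.
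$$

**Remark 2.** One may take $\beta_{p,0}<0<\beta_{p,1}$ if $\Theta$ allows both signs. In the construction, price is a positive multiple of the demand deviation plus a small independent cost shock. For the horseshoe, two active shocks among five products already permit failure. This is a worst-case statement: it does not say that every population above the threshold fails.

### 3.3 Preset Global Scale

In Theorem 2 the posterior prefers many small residuals to a sparse set of large ones, and it adjusts $\tau$ to fit them. Holding $\tau$ just below the sampling noise prevents this.

**Theorem 3 (Oracle inference).** *Use the preset scale, and suppose Assumptions 1–3 hold. The posterior contracts at the rate in Theorem 1(a). If $\gamma<1$, then:*

*(a) $\sqrt{NT}(\hat\theta-\theta_0)$ converges in distribution to $N(0,\mathcal I^{-1})$.*

*(b) The posterior of $\sqrt{NT}(\theta-\hat\theta)$ converges to $N(0,\mathcal I^{-1})$ in total variation, in probability.*

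*(c) Credible intervals for regular counterfactuals have limiting coverage equal to their nominal level.*

**Remark 3.** Theorem 3 applies to the populations of Theorem 2. By Proposition 1, it also allows most markets to have no inactive pair at all. The required change to the estimator is to replace one parameter by a known constant.

### 3.4 Comparison with BLP and the Role of Market Size

GMM treats demand shocks as regression errors and converges at rate $\sqrt T$ when $J$ is fixed (Freyberger, 2015). Under exact sparsity, the inactive contrasts contain only consumer sampling noise, which explains the rate $\sqrt{NT}$.

This gain has a limit, because very small active shocks cannot be distinguished from zeros. The limit applies to every method.

**Proposition 2.** *Let $J=2$, with price as the only characteristic and no random coefficient, and let $T\le N^\gamma$. For every $\varepsilon>0$ there are two sequences of populations whose price coefficients differ by a positive constant times $N^{-1-\varepsilon}$ and whose data distributions merge in total variation. They have uniformly bounded support, satisfy Assumption 2(b) with density at most one, satisfy Assumption 3, and have $\bar K=1/4$.*

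Thus, when $T$ is of order $N^\gamma$ with $\gamma>1$, no estimator is $\sqrt{NT}$-consistent uniformly over these populations. Theorems 1 and 3 themselves concern a fixed population.

## 4 Conclusion

A shrinkage prior that treats demand shocks as exogenous can deliver valid inference when prices are endogenous. In many large markets, and under our assumptions, the horseshoe does so if the expected number of active shocks lies strictly between zero and $(J-1)/2$. From that threshold onward it can reverse the sign of the price coefficient. A preset global scale removes the threshold and attains oracle precision. These results require exact ties among shocks and a fixed number of products. They do not cover approximate sparsity or growing $J$.

# Appendix

## A Approximating the Integrated Likelihood

Throughout, $N$ is large, $\ell=\log N$, and $C,\kappa$ are positive constants that may change between lines. We write $a=\tilde O(b)$ if $|a|\le C\ell^Cb$, uniformly over markets and the stated parameter range. We drop $t$ when discussing one market.

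### A.1 Proof of Lemma 1

Put $A=(V+\Gamma)^{-1}\preceq V^{-1}$. A $k$th derivative of $\phi(z;V+\Gamma)$ is bounded by $C(1+|z|)^k\phi(z;V+\Gamma)$. Integrating over $\Gamma$ gives (i).

Let $w=\phi(\cdot\,;V)/m$. Its reciprocal is a positive mixture of the even, log-convex functions $\exp\{z'(V^{-1}-A)z/2\}$. Hence $w$ is even, log-concave and bounded. Anderson's (1955) inequality says that translation cannot increase the centered Gaussian probability of a symmetric convex set. Applied to the level sets of $w$, it shows that
$$
F_\Gamma(u)=\int w(z)\,\phi(z+u;V+\Gamma)\,dz
$$
is maximized at zero. Therefore
$$
E\frac{m(Z+u)}{m(Z)}=\int F_\Gamma(u)\,d\mu\le\int F_\Gamma(0)\,d\mu=1 .
$$
Jensen's inequality gives (ii). Equality would make the density $m$ invariant under translation by $u$, which is impossible.

For the same reason, no directional derivative of $\log m$ vanishes identically. Since $\nabla\log m$ is odd, its variance is positive definite. Moreover,
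$$
-E\nabla^2\log m(Z)-\operatorname{Var}(\nabla\log m(Z))=-\int\nabla^2F_\Gamma(0)\,d\mu .
$$
Let $Y$ have the even density $e^{-U}\propto w\,\phi(\cdot\,;V+\Gamma)$. Then
$$
u'\nabla^2F_\Gamma(0)u=F_\Gamma(0)\{\operatorname{Var}(u'AY)-u'Au\}.
$$
The Brascamp–Lieb (1976, Theorem 4.1) inequality states that $\operatorname{Var}(l'Y)\le E[l'(\nabla^2U)^{-1}l]$ when $\nabla^2U\succ0$. Here $\nabla^2U=A+\nabla^2\log(1/w)$. The last term dominates an average of the matrices $V^{-1}-(V+\Gamma)^{-1}$. It is thus positive semidefinite, and positive definite if $\Gamma\succ0$ almost surely. Taking $l=Au$ proves (iii). ∎

### A.2 Preliminaries

**The prior.** The density $h$ is even, positive and decreasing in $|x|$. The half-$t$ density is bounded and equals a constant times $\lambda^{-1-\alpha}$, up to $O(\lambda^{-3-\alpha})$. Integrating over $\lambda$ gives a constant $a_\alpha>0$ such that
$$
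h(x)\le C\,\frac{1+\log_+(1/|x|)}{(1+|x|)^{1+\alpha}},\qquad h(x)=\frac{a_\alpha\{1+O(x^{-2})\}}{|x|^{1+\alpha}}\quad(|x|\to\infty).\tag{1}
$$

**Gaps between shocks.** Write $\xi_B$ for the common shock on a block $B$ of $\xi_t$, and set
$$
\Delta_t=\min_B\prod_{B'\ne B}\min\{1,|\xi_B-\xi_{B'}|\},\qquad \rho_t=\min\{1,(\sqrt N\Delta_t)^{-1}\}.
$$
Unequal shocks differ by at least $\Delta_t$. Under Assumption 2(a), $\Delta_t$ is bounded below. Under 2(b), given the active set, the differences in each product have a bounded joint density with bounded support. In both cases $E\Delta_t^{-a}<\infty$ for $0<a<1$. Hence
$$
E\rho_t=O(N^{-1/2+\varepsilon})\quad\text{for every }\varepsilon>0.\tag{2}
$$

**Local coordinates.** Write candidate parameters as
$$
\theta=\theta_0+v/\sqrt N,\qquad \xi=\xi_t+y/\sqrt N,\qquad\tau=c/\sqrt N .
$$
Let $\hat s_t$ be the empirical shares and $\hat\xi_t(\theta)$ their inverse at $\theta$. Put $u_t(v)=\sqrt N(\hat\xi_t(\theta)-\xi_t)$.

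By Komlós, Major and Tusnády (1975), the uniform empirical process can be coupled with a Brownian bridge so that their sup-distance exceeds $(C\ell+x)/\sqrt N$ with probability at most $Ce^{-\kappa x}$. Apply this independently in each market, with $x=\ell^2$, to generate the counts. We obtain i.i.d. triples $(X_t,\xi_t,Z_t)$ with the distribution in Section 3.1.

With probability tending to one, the following hold for all $t\le T$. The shares $\hat s_t$ lie in a fixed compact subset of the open simplex, $|Z_t|\le\ell$, $\Delta_t\ge e^{-\ell^2}$, and
$$
\sqrt N(\hat s_t-s_t)=(\partial\sigma/\partial\xi')Z_t+O(\ell^2/\sqrt N).
$$
We work on this event. Taylor's theorem gives, for all $\theta\in\Theta$,
$$
|u_t(v)-Z_t-G_tv|\le C\frac{\ell^2+|v|^2}{\sqrt N},\qquad |u_t(v)|\le C(1+|Z_t|+|v|).\tag{3}
$$

**The likelihood.** Up to a factor free of parameters, the likelihood of market $t$ is $e^{-Q_t(y,v)}$, where $Q_t=N\,\mathrm{KL}(\hat s_t\,\|\,\sigma(X_t,\xi,\theta))$. The share map is bi-Lipschitz on bounded sets, and the smallest share, including the outside share, is at most $Ce^{-\kappa|\xi|}$. Consequently
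$$
Q_t\ge\kappa\min\{|y-u_t|^2,\sqrt N|y-u_t|\},\qquad Q_t\le C\ \text{ if }|y-u_t|\le1 .\tag{4}
$$
An individual logit probability changes by a factor of at most $e^{C|\beta|}$ when $\beta$ is replaced by zero. It follows that $\nabla_\theta\log\sigma_j$ is bounded uniformly in $\xi$, so $|\nabla_vQ_t|\le C\sqrt N$.

The posterior of $(v,c)$ is proportional to its prior times $\prod_tL_t(v,c)$, where
$$
L_t(v,c)=N^{(1+\alpha)K_t/2}\int e^{-Q_t(y,v)}\,g(\mathbf 1'\xi/J)\,p_c(\sqrt N\xi_t+y)\,dy .
$$
Put $\mathcal L(v,c)=\sum_t\log L_t(v,c)$ and $\bar K_T=T^{-1}\sum_tK_t$.

### A.3 Local Expansion

For a block $B$, let $p_c^B(y)=\int\prod_{j\in B}h_c(y_j-a)\,da$. Then $p_c^{B_t}(y)$ is the prior density of the contrasts, evaluated at $D_ty$. Hence
$$
\nu_t(y\mid z,c)=\phi(z-y;V_t)\,p^{B_t}_c(y)/m_t(z,c)
$$
is a probability density in $y$. Differentiating $m_t$ under the integral shows that its mean and covariance are
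$$
z+V_t\nabla\log m_t(z,c)\quad\text{and}\quad V_t+V_t\nabla^2\log m_t(z,c)V_t.\tag{5}
$$
It is a mixture of normals with means bounded by $C|z|$ and covariances at most $V_t$. Its third absolute moment is therefore at most $C(1+|z|^3)$.

**Lemma 2.** *Fix $R$. Uniformly over $|v|\le R$ and $1/\ell\le c\le R$, with $z=Z_t+G_tv$,*
$$
\log L_t(v,c)=k_t+\alpha K_t\log c+\log m_t(z,c)+\epsilon_t(v,c),\qquad |\epsilon_t|+|\nabla_v\epsilon_t|=\tilde O(\rho_t).
$$
*Here $k_t$ is an integrable function of $(X_t,\xi_t)$. Given $(v,c)$, the posterior of $y$ puts mass at most $e^{-\kappa\ell^4}$ on $|y|>\ell^2$. Its expectation of any function bounded by $1+|y|^3$ is within $\tilde O(\rho_t)$ of that under $\nu_t(\cdot\mid z,c)$.*

*Proof.* Put $\omega_B=\prod_{j\notin B}|\xi_j-\xi_B|^{-1-\alpha}$, and let $\omega$ be the sum of $\omega_B$ over blocks of maximal size. Define
$$
e^{k_t}=(2\pi)^{J/2}(\det V_t)^{1/2}g(\mathbf 1'\xi_t/J)\,a_\alpha^{K_t}\,\omega.
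$$
Then $|k_t|\le C\{1+\log(1/\Delta_t)\}$, so $k_t$ is integrable and $\tilde O(1)$.

*Step 1: the likelihood.* Let $\mathcal Y=\{|y|\le\ell^2\}$. On $\mathcal Y$, Taylor expansions of the divergence and its gradient at $(s_t,\xi_t,\theta_0)$ give
$$
\begin{aligned}Q&=\tfrac12(z-y)'V^{-1}(z-y)+\tilde O(N^{-1/2}),\\ \nabla_vQ&=G'V^{-1}(z-y)+\tilde O(N^{-1/2}).\end{aligned}\tag{6}
$$
By Hölder's inequality and (1), $p_c$ and every $p_c^B$ are $\tilde O(1)$ everywhere. Integrating over $|a|\le1$ shows that, on $\mathcal Y$, $1/p_c^B(y)=\tilde O(1)$ and $p_c(\sqrt N\xi_t+y)\ge N^{-C}$. With (4), the contribution of $\mathcal Y$ to $L_t$ lies between $N^{-C}$ and $N^C$.

Off $\mathcal Y$, (4) gives $Q\ge\kappa\ell^2|y|$. Because the prior is proper, this region has relative contribution at most $e^{-\kappa\ell^4}$, even after weighting by $1+|y|^3$ or $|\nabla_vQ|$. The corresponding tails of $\nu_t$ are equally negligible.

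The gradient $\nabla_v\log L_t$ is minus the conditional posterior mean of $\nabla_vQ$. All the approximation errors in the lemma are therefore $\tilde O(1)$. This proves the lemma when $\rho_t\ge\ell^{-C_1}$, for any fixed $C_1$. From now on suppose $\rho_t<\ell^{-C_1}$, with $C_1$ large.

*Step 2: the prior.* Let $y\in\mathcal Y$. Split the integral over $a$ that defines $p_c(\sqrt N\xi_t+y)$ according to the nearest point $\sqrt N\xi_B$. In the cell of $B$, write $a=\sqrt N\xi_B+a'$. The cell contains $|a'|\le1/(2\rho_t)$. For $j\notin B$, the argument of $h_c$ has absolute value at least $\sqrt N|\xi_j-\xi_B|/4$ throughout the cell. By (1), the factors with $j\notin B$ have product
$$
\big(a_\alpha c^\alpha N^{-(1+\alpha)/2}\big)^{J-|B|}\omega_B\,\big[1+O(\min\{1,\rho_t(\ell^2+|a'|)\})\big].
$$
Next,
$$
\int_{\mathbb R}\min\{1,\rho_t(\ell^2+|a'|)\}\prod_{j\in B}h_c(y_j-a')\,da'=\tilde O(\rho_t).
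$$
For $|a'|\le2\ell^2$ this follows from $p_c^B=\tilde O(1)$. For larger $|a'|$ the product is at most $C|a'|^{-2}$, because $\alpha\ge1$. The cell of $B$ thus contributes
$$
\big(a_\alpha c^\alpha N^{-(1+\alpha)/2}\big)^{J-|B|}\omega_B\,\{p_c^B(y)+\tilde O(\rho_t)\}.
$$

If $B$ is not of maximal size, its coefficient is at most $C\rho_t$ times that of $B_t$. Under Assumption 2(a) this is immediate. Under 2(b), $B=\{i\}$ is active and $|B_t|\ge2$. The ratio of the coefficients is then at most a constant times the $(1+\alpha)$th power of
$$
(\sqrt N|\eta_i|)^{-(|B_t|-1)}\prod_{j\notin B_t,\ j\ne i}\frac{|\eta_j|}{|\eta_j-\eta_i|}\le\frac{C}{\sqrt N\Delta_t}.
$$
Several blocks have maximal size only when all are singletons, and then each $p_c^B$ equals one. In every case,
$$
N^{(1+\alpha)K_t/2}p_c(\sqrt N\xi_t+y)=(a_\alpha c^\alpha)^{K_t}\,\omega\,p_c^{B_t}(y)\{1+\tilde O(\rho_t)\}.
$$

*Step 3: combination.* Since $\rho_t\ge N^{-1/2}$, the integrand of $L_t$ on $\mathcal Y$ equals
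$$
e^{k_t}c^{\alpha K_t}m_t(z,c)\,\nu_t(y\mid z,c)\{1+\tilde O(\rho_t)\}.
$$
This gives the bounds on $\epsilon_t$ and on the expectations. Averaging the second line of (6) and using (5) gives the gradient bound. ∎

### A.4 Global Bound

Put $b=1+\min\{c,N\}$ and $\tilde c=\min\{1,\max\{c,1/\ell\}\}$.

**Lemma 3.** *Under Assumptions 1–3, with probability tending to one, for all $\theta\in\Theta$ and $c>0$,*
$$
T^{-1}\mathcal L(v,c)\le C+\alpha\bar K_T\log\tilde c-\{J-1-(1+\alpha)\bar K_T\}\log b-\kappa\log(1+|v|/b).
$$

*Proof. Step 1: one market.* Let $x=\sqrt N\hat\xi_t(\theta)=\sqrt N\xi_t+u_t(v)$, and define
$$
A_t=\min_i\sum_{j\ne i}\log(1+|x_j-x_i|/b),\qquad n_t=\min_i\#\{j:|x_j-x_i|\ge\ell\}.
$$
We claim that
$$
L_t(v,c)\le CN^{(1+\alpha)K_t/2}\,b^{-(J-1)}\,\tilde c^{\,\alpha n_t}e^{-(1+\alpha)A_t}.\tag{7}
$$
The constant depends on the population only through the bound on its support.

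The right side of (7) is at least $N^{-C}$, while the region $|y-u_t|>\sqrt N$ contributes at most $N^Ce^{-\kappa N}$. By (4), it suffices to bound the convolution of $p_c$ with $e^{-\kappa|\cdot|^2}$ at $x$.

Suppose $c\ge1$. When $x_i$ is the coordinate nearest to $a$, we have $|x_j-a|\ge|x_j-x_i|/2$. Splitting the integral over $a$ accordingly and using (1), whose logarithmic factors have all powers locally integrable, gives
$$
p_c(x)\le Cc^{-(J-1)}\sum_i\prod_{j\ne i}(1+|x_j-x_i|/c)^{-1-\alpha}.
$$
Gaussian convolution preserves this bound, by the inequality
$$
1+|a+a'|\le(1+|a|)(1+|a'|).\tag{8}
$$
This proves (7) for $1\le c\le N$. For $c>N$, use also $|x|\le C\sqrt N$.

Suppose $c<1$. The convolution equals $\int\prod_j\bar h_c(x_j-a)\,da$, where $\bar h_c=h_c*e^{-\kappa(\cdot)^2}$ is even and unimodal with constant integral. The same splitting bounds it by $C\sum_i\prod_{j\ne i}\bar h_c((x_j-x_i)/2)$. By (1),
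$$
\bar h_c(a)\le C(1+|a|)^{-1-\alpha}(c^\alpha+e^{-\kappa a^2}),
$$
and (7) follows.

*Step 2: averaging.* Let $U=\log(1+|v|/b)$ and $W=\log(1+\sqrt N/b)$. We show that
$$
T^{-1}\sum_t(A_t-K_tW)\ge\kappa U-C.\tag{9}
$$

First let $|\theta-\theta_0|\le r_0$, with $r_0\le1$ chosen below. For each $i$, at least $K_t$ indices $j$ have $\xi_{jt}\neq\xi_{it}$. Each satisfies $\sqrt N\Delta_t\le|x_j-x_i|+2|u_t|$. By (3) and (8), every market obeys
$$
A_t-K_tW\ge-JU-e_t,\qquad e_t=C\{1+\log(1/\Delta_t)+\log(1+|Z_t|)\},
$$
and $e_t$ is integrable.

The matrices $D_tG_t$ are bounded, and their sample second-moment matrix has a positive definite limit. Hence there are $\delta_1,\pi>0$ such that, with probability tending to one, for every $v$ at least a fraction $3\pi$ of markets satisfy $|D_tG_tv|\ge\delta_1|v|$. Choose $\delta$ with $P(\Delta_t<\delta)<\pi/J$.

For small $r_0$, markets with $\Delta_t\ge\delta$ have $|x_j-x_i|\ge\sqrt N\delta/2$ whenever $\xi_{jt}\ne\xi_{it}$. In those markets $A_t-K_tW\ge-C$. If also $|D_tG_tv|\ge\delta_1|v|>0$, each choice of $i$ gains one more term:

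- If $i\notin B_t$, at least $K_t+1$ shocks differ from $\xi_{it}$. The extra term is at least $W-C\ge U-C$.
- If $i\in B_t$, then (3) and small $r_0$ give some $j\in B_t$ with $|x_j-x_i|\ge\kappa|v|-C(1+|Z_t|)$. By (8), its term is at least $U-e_t$.

The average in (9) is therefore at least $(3\pi-\pi/J)U-\pi U-C\ge\pi U-C$.

Now let $|\theta-\theta_0|\ge r_0$. Define $K^\delta(x)=\min_i\#\{j:|x_j-x_i|>\delta\}$, which increases to $K(x)$ as $\delta\downarrow0$. For each $\theta'$ in this compact set, Assumption 3 gives $\delta>0$ with $EK^{2\delta}(\xi_t(\theta'))>\bar K+2\delta$. For $\theta$ near $\theta'$, the Lipschitz property of demand inversion gives $K^\delta(\hat\xi_t(\theta))\ge K^{2\delta}(\xi_t(\theta'))$ for all $t$. A finite cover and the law of large numbers yield a single $\delta>0$ such that
$$
T^{-1}\sum_tK^\delta(\hat\xi_t(\theta))\ge\bar K_T+\delta
$$
throughout the set. Since $A_t\ge K^\delta(\hat\xi_t(\theta))(W-C)$ and $W\ge U-C$, (9) holds here too.

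*Step 3: the factor in $\tilde c$.* Combining (7) and (9) proves the lemma with $T^{-1}\sum_tn_t$ in place of $\bar K_T$ as the coefficient of $\alpha\log\tilde c$. This matters only when $c<1$, and $|\log\tilde c|\le\log\ell$.

If $|v|\le N^{1/4}$, then $n_t\ge K_t$ whenever $\Delta_t\ge N^{-1/5}$. The remaining markets form a fraction $O_P(N^{-1/10})$, so the replacement costs $o_P(1)$. If $|v|>N^{1/4}$, then $U\ge\ell/5$, and halving $\kappa$ absorbs the cost of at most $\alpha J\log\ell$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorems 1 and 3

*Step 1: localization.* For bounded $(v,c)$ we have $|\log m_t(Z_t+G_tv,c)|\le C(1+|Z_t|^2)$. By Lemma 2 and (2), with probability tending to one,
$$
T^{-1}\mathcal L(v,c)\ge\alpha\bar K_T\log\tilde c-C\qquad\text{for }|v|\le1,\ c\in[1,2]\cup\{1/\ell\}.\tag{10}
$$

Consider the learned scale. Multiply the prior by $N^{(d+1)/2}$. Its density in $(v,c)$ is then bounded above, and bounded below on $\{|v|\le1\}\times[1,2]$. The function $(b+|v|)^{-d-2}$ has bounded integral against it.

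Both $\bar K_T$ and $J-1-(1+\alpha)\bar K_T$ have positive limits. Outside $\{|v|\le R,\ 1/R\le c\le R\}$, Lemma 3 therefore gives
$$
e^{\mathcal L(v,c)}\le e^{T(C-\kappa\log R)}(b+|v|)^{-d-2}.
$$
Comparison with (10) shows that this region has vanishing posterior mass for a large fixed $R$.

For the preset scale, $b\le2$ and the terms in $\log\tilde c$ cancel between Lemma 3 and (10). The same argument, with the prior multiplied by $N^{d/2}$, restricts the posterior to $|v|\le R$. It uses no condition on $\bar K$.

We now condition on these restrictions. Write $\mathcal C=[1/R,R]$ in the learned case and $\mathcal C=\{1/\ell\}$ in the preset case.

*Step 2: preferences given the scale.* The function $\log m_t(Z_t+G_tv,c)$ and its first three $v$-derivatives are continuous on $\{|v|\le R\}\times[0,R]$, with envelope $C(1+|Z_t|^3)$. They obey uniform laws of large numbers.

Apply Lemma 1 to $D_tZ_t$, conditionally on the market. Since $\mathcal I\succ0$, for each $v\ne0$ we have $D_tG_tv\ne0$ with positive probability. Thus, for every $c\in[0,R]$, the function $E\log m_t(Z_t+G_tv,c)$ is uniquely maximized at $v=0$, and $H(c)\succeq\Omega(c)\succ0$.

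Let $S_T(c)=T^{-1/2}\sum_tG_t'\psi_t(c)$. Its summands have mean zero because they are odd in $Z_t$. On $[1/R,R]$, the density of $c\lambda_j$ has a bounded logarithmic derivative in $c$. Hence $\log m_t(Z_t,c)$ and $\psi_t(c)$ are Lipschitz in $c$, with constant $C(1+|Z_t|)$, and satisfy a functional central limit theorem there. In the preset case, $S_T(1/\ell)=S_T(0)+o_P(1)$ by dominated convergence of the variance of the difference.

Put $\zeta=\sqrt T\,v$ and $e_N=T^{-1}\sum_t\sup|\nabla_v\epsilon_t|$. By (2), $e_N=o_P(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Let $a_N=1+\sup_{\mathcal C}|S_T|+\sqrt Te_N$. Use Taylor's theorem for small $|v|$ and the unique maximum for other $v$. With probability tending to one, for all $|v|\le R$ and $c\in\mathcal C$,
$$
-a_N|\zeta|-C|\zeta|^2\le\mathcal L(v,c)-\mathcal L(0,c)\le a_N|\zeta|-\kappa|\zeta|^2.\tag{11}
$$
The integral of the likelihood ratio over $|\zeta|\le1/a_N$ is at least $\kappa a_N^{-d}$. For large $R'$, its integral over $|\zeta|>R'a_N$ is at most $C\exp(-\kappa R'^2a_N^2)$. This proves the contraction rate in both theorems.

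From here on let $\gamma<1$. Then every sum $\sum_t\tilde O(\rho_t)$ is $o_P(\sqrt T)$, and $a_N=O_P(1)$. Uniformly over bounded $\zeta$ and $c\in\mathcal C$,
$$
\mathcal L(\zeta/\sqrt T,c)-\mathcal L(0,c)=\zeta'S_T(c)-\tfrac12\zeta'H(c)\zeta+o_P(1).
$$
By (11) and continuity of the prior, the posterior of $\zeta$ given $c$ is within $o_P(1)$ in total variation of
$$
N\big(H(c)^{-1}S_T(c),\,H(c)^{-1}\big),\tag{12}
$$
uniformly over $\mathcal C$. Since $H(0)=\Omega(0)=\mathcal I$, this proves Theorem 3(a) and (b).

*Step 3: the learned scale.* The function $M$ tends to $-\infty$ as $c\to0$, because $m_t$ is bounded and $\bar K>0$. It also does so as $c\to\infty$, because Hölder's inequality gives $m_t\le Cc^{-(J-1-K_t)}$. Its set of maximizers $\mathcal M$ is therefore compact. Take $R$ large enough that $\mathcal M$ is interior to $\mathcal C$.

Let $\mathbb G_T(c)$ be the centered empirical process of $\alpha K_t\log c+\log m_t(Z_t,c)$. By (11) and Lemma 2, the posterior density of $c$ is proportional to
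$$
\exp\{TM(c)+\sqrt T\,\mathbb G_T(c)+o_P(\sqrt T)\},\tag{13}
$$
uniformly on $\mathcal C$. The pair $(\mathbb G_T,S_T)$ converges weakly to a continuous Gaussian process $(\mathbb G,S)$. Given the market, the summands of $\mathbb G_T$ are even in $Z_t$ and those of $S_T$ are odd. Hence $\mathbb G$ and $S$ are independent.

For distinct $c,c'\in\mathcal M$, we have $\operatorname{Var}(\mathbb G(c)-\mathbb G(c'))>0$. Otherwise, since $M(c)=M(c')$, almost every market would satisfy
$$
c^{\alpha K_t}m_t(\cdot,c)=c'^{\,\alpha K_t}m_t(\cdot,c').
$$
Both $m_t$ terms are densities in the contrasts, or equal one, so this would force $K_t=0$ almost surely.

A continuous Gaussian process on a compact set, all of whose increments have positive variance, has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Let $c^*$ maximize $\mathbb G$ on $\mathcal M$.

Pass to an almost sure representation of the weak convergence, and subtract $T\max M$ in (13). Outside any neighborhood of $c^*$, the exponent is eventually at most $\sqrt T(\mathbb G(c^*)-\delta)$ for some $\delta>0$. Within $1/T$ of $c^*$, it is $\sqrt T(\mathbb G(c^*)+o(1))$, because $M$ is Lipschitz. The posterior of $c$ therefore concentrates at $c^*$, and $\hat c\to c^*$.

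Theorem 1(b) and (c) now follow from (12), the continuity of $H$ and $S$, and the independence of $c^*$ and $S$.

*Step 4: ordering the variances.* Let $c>0$. Lemma 1(iii) and $\mathcal I\succ0$ give $\Omega(c)\prec H(c)$. This is the second inequality in Theorem 1(d).

We have $\psi_t(0)=-D_t'(D_tV_tD_t')^{-1}D_tZ_t$. Gaussian integration by parts gives $E[G_t'\psi_t(c)\psi_t(0)'G_t]=H(c)$. Therefore
$$
\operatorname{Var}\big(H(c)^{-1}G_t'\psi_t(c)-\mathcal I^{-1}G_t'\psi_t(0)\big)=H(c)^{-1}\Omega(c)H(c)^{-1}-\mathcal I^{-1}.
$$
Suppose this variance vanishes in a direction $a\ne0$. With positive probability $D_tG_t\mathcal I^{-1}a\neq0$. In almost every such market, some directional derivative of $\log m_t(\cdot,c)$ would be a nonzero linear function. But the polynomial tails in (1) imply $|\log m_t(z,c)|\le C\log(2+|z|)$, a contradiction. This proves the first inequality.

*Step 5: counterfactuals.* Let $\chi_0$ be the true value of $\chi$. Let $\dot f_t$ and $l_t$ be the gradients of $f$ in $\theta$ and $\xi$ at the truth. By Lemma 2, with posterior probability tending to one, $|y_t|\le\ell^2$ in every market. Then
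$$
\sqrt{NT}(\chi-\chi_0)=\Big(T^{-1}\sum_t\dot f_t\Big)'\zeta+T^{-1/2}\sum_tl_t'y_t+O(\ell^4\sqrt{T/N}).
$$
Write $H_t=-E[\nabla^2\log m_t(Z_t,c)\mid X_t,\xi_t]$ and $\Omega_t=E[\psi_t\psi_t'\mid X_t,\xi_t]$, suppressing $c$.

Given $(\zeta,c)$, the $y_t$ are independent under the posterior. Apply Lemma 2, (5) and the uniform laws of large numbers. Uniformly over bounded $\zeta$ and $c\in\mathcal C$, the sum $T^{-1/2}\sum_tl_t'y_t$ has conditional mean
$$
T^{-1/2}\sum_tl_t'(Z_t+V_t\psi_t)+E[l_t'(I-V_tH_t)G_t]\,\zeta+o_P(1)
$$
and conditional variance $E[l_t'(V_t-V_tH_tV_t)l_t]+o_P(1)$. The third absolute moments of its terms sum to $O_P(T^{-1/2})$, so Lyapunov's theorem applies.

Define
$$
\mathcal A=E[\dot f_t+G_t'(I-H_tV_t)l_t],\qquad w_t=V_tl_t+G_tH^{-1}\mathcal A.
$$
Combine the conditional limit with (12) and Step 3. The posterior of $\sqrt{NT}(\chi-\chi_0)$ merges weakly, in probability, with the normal distribution that has mean and variance
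$$
\mu_T=T^{-1/2}\sum_t(l_t'Z_t+w_t'\psi_t),\qquad \mathcal V=\mathcal A'H^{-1}\mathcal A+E[l_t'(V_t-V_tH_tV_t)l_t].
$$
These are evaluated at $\hat c$ for the learned scale and at $c=0$ for the preset scale.

Regularity of $\chi$ gives $\mathcal V>0$. This is immediate if $f$ depends only on $\theta$. Otherwise, log-concavity of $w$ in Lemma 1 gives
$$
V_t-V_tH_tV_t\succeq V_t-V_tD_t'(D_tV_tD_t')^{-1}D_tV_t\succeq0.
$$
The null space of the middle matrix is the row space of $D_t$, which is orthogonal to $\mathbf 1$.

The summands of $\mu_T$ are odd in $Z_t$. As in Step 3, $\mu_T$ is asymptotically centered normal, conditionally on $c^*$ in the learned case. Using $E[Z_t\psi_t'\mid X_t,\xi_t]=-V_tH_t$ and completing the square, its variance is
$$
E[l_t'V_tl_t-2l_t'V_tH_tw_t+w_t'\Omega_tw_t]=\mathcal V-E[w_t'(H_t-\Omega_t)w_t].
$$
By Lemma 1(iii) this is at most $\mathcal V$, with equality at $c=0$. Up to a vanishing error, the credible interval covers $\chi_0$ exactly when $|\mu_T|/\sqrt{\mathcal V}$ is below the normal critical value. Theorem 1(e) and Theorem 3(c) follow. ∎

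### B.2 Proof of Theorem 2

*The population.* Put $\varphi=1/(\beta_{p,1}-\beta_{p,0})$, and let $0<\delta'\le\delta^2\le1$. Draw $K_t$ from the given distribution and set $\eta_{jt}=\delta j\,\mathbb 1\{j\le K_t\}$. Let
$$
X_t=[\varphi\eta_t,0,\dots,0]+\delta'U_t,
$$
where $\bar\xi_t$ and the entries of $U_t$ are uniform on $[0,1]$, independent of each other and of $K_t$. Assumptions 1 and 2(a) hold, and Proposition 1 gives Assumption 3.

Use the equivalent normalization
$$
\tilde L_t=N^{\{J-1-(1+\alpha)K_t\}/2}L_t=\int e^{-Q_t}g(\mathbf 1'\xi/J)\,p_\tau(\xi)\,dy .
$$

*Away from $\beta_{p,1}$.* To first order at $X=0$, shares depend on $(\xi,\theta)$ only through $\xi+X\bar\beta$. Uniformly over $\Theta$,
$$
\xi_t(\theta)=\bar\xi_t\mathbf 1+\varphi(\beta_{p,1}-\beta_p)\eta_t+O(\delta^2).
$$
Fix $\delta$ small. Whenever $|\beta_p-\beta_{p,1}|\ge\varepsilon$, coordinates that differ in $\eta_t$ then differ by at least $\varphi\varepsilon\delta/3$ in $\hat\xi_t(\theta)$. By (7), for every $\tau$,
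$$
\tilde L_t\le C(1+\sqrt N/b)^{J-1-(1+\alpha)K_t}.
$$
The exponent has nonpositive mean, so the positive part of its sample average is $O_P(T^{-1/2})=o_P(1/\ell)$. With probability tending to one, $\prod_t\tilde L_t\le e^{C_2T}$ throughout this region. The constant $C_2$ does not depend on $\delta'$.

*Near $\theta_1$.* Changing only the mean price coefficient shifts inverted shocks linearly in price. Hence $\xi_t(\theta_1)=\bar\xi_t\mathbf 1+O(\delta')$.

Let $|\theta-\theta_1|\le\delta'$ and $\tau\in[\delta',2\delta']$. For large $N$, every $\xi$ within $N^{-1/2}$ of $\hat\xi_t(\theta)$ has coordinates within $C\delta'$ of one another. For such $\xi$, $p_\tau(\xi)\ge\kappa\delta'^{-(J-1)}$. By (4), $\tilde L_t\ge\kappa\delta'^{-(J-1)}$, with $\kappa$ independent of $\delta'$.

Fix $\delta'$ so small that this bound exceeds $e^{C_2+1}$. The set of $(\theta,\tau)$ just considered has fixed positive prior mass. Therefore $\Pi(|\beta_p-\beta_{p,1}|\ge\varepsilon)\le Ce^{-T}$ with probability tending to one. ∎

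### B.3 Proof of Proposition 1

Let $\vartheta(\theta)=(\bar\beta,(e^{2r_k}/2)_k)$, so that $\log E_\theta\exp(X_j'\beta)=\tilde X_j'\vartheta(\theta)$. The map $\vartheta$ is injective and has an invertible Jacobian $\dot\vartheta$.

Fix $(X,\eta)$ and let $\bar\xi\to-\infty$. The outside share tends to one, so every coordinate of $\xi(\theta)$ tends to $-\infty$. By dominated convergence, in this limit $\sigma_j\sim\exp\{\xi_j+\tilde X_j'\vartheta(\theta)\}$, $\partial\log\sigma/\partial\xi'\to I$ and $\partial\log\sigma/\partial\theta'\to\tilde X\dot\vartheta(\theta)$. Hence
$$
\xi(\theta)-\bar\xi\mathbf 1\to\eta+\tilde X\{\vartheta(\theta_0)-\vartheta(\theta)\},\qquad G\to-\tilde X\dot\vartheta(\theta_0).
$$

Logit probabilities are bounded and holomorphic on $\max_j|\operatorname{Im}\xi_j|<\pi/4$. Thus $\sigma$ and $\nabla_\theta\sigma$ are analytic in $\xi$, and $\xi(\theta)$ and $G$ are real analytic in $\bar\xi$. A difference of two coordinates with a nonzero limit therefore vanishes at only countably many values of $\bar\xi$. Because $\bar\xi_t$ is conditionally atomless, such a difference is almost surely nonzero.

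It follows that $K(\xi_t(\theta))\ge K(\eta_t+\tilde X_tb)$ almost surely, with $b=\vartheta(\theta_0)-\vartheta(\theta)$. This gives the first part of Assumption 3.

If $D_tG_tv=0$ almost surely for some $v\ne0$, the same reasoning gives $D_t\tilde X_tb=0$ almost surely for $b=\dot\vartheta(\theta_0)v\ne0$. Then $K(\eta_t+\tilde X_tb)\le K_t$, contrary to the hypothesis. Hence $\mathcal I\succ0$.

Under the density condition, the coordinates of $\eta_t+\tilde X_tb$ are almost surely distinct for each $b\ne0$. The hypothesis then reduces to $\bar K<J-1$. ∎

### B.4 Proof of Proposition 2

Set prices to $(1,0)$ and $\eta_{2t}=0$, and choose $\bar\xi_t$ so that the outside share is $1/2$. The distribution of a market's quantities then depends only on $u=\beta_p-\beta_{p,0}+\eta_{1t}$. Given total inside sales, the sales of product 1 are binomial with log-odds $\beta_{p,0}+u$. The $n$th derivative in $u$ of the probability mass function therefore has $\ell_1$ norm at most $C_nN^{n/2}$.

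Let $k$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,n-1$. Put
$$
w=N^{-(1+\varepsilon)/2},\qquad k_w=k(\cdot/w)/w,\qquad a=\frac{w^2}{8\|k'\|_\infty}.
$$
With $\delta_x$ a point mass and $\mathcal U$ the uniform distribution on $[-1,1]$, consider two laws for $u$:
$$
P_0=\tfrac34\delta_0+\tfrac14\mathcal U,\qquad P_1=\tfrac34\delta_a+\tfrac14\mathcal U+\tfrac34(\delta_0-\delta_a)*k_w .
$$
The last term has integral zero and density at most $1/8$ in absolute value, and it is supported in $[-1,1]$ for large $N$. Thus $P_1$ is a probability measure.

These laws describe populations with price coefficients $\beta_{p,0}$ and $\beta_{p,0}+a$. In each, $\bar K=1/4$ and the active deviation has density at most one. Assumption 3 holds because each law has a single atom and $D_tG_t=\pm1$ in markets with a tie.

Finally, $P_1-P_0=\frac34(\delta_a-\delta_0)*(\delta_0-k_w)$. By Taylor's theorem, the two distributions of one market's data differ by at most $C_n(w\sqrt N)^n$ in total variation. Over $T$ markets the distance is at most $C_nN^{\gamma-n\varepsilon/2}$, which tends to zero for $n>2\gamma/\varepsilon$. ∎
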